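\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Nonlinear Space--Time Information Exchange at Finite Noise:\\
When Fisher Information Decides Whether a Temporal History Can Replace a Spatial Array}
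\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement history from a few sensors is often used in place of a dense spatial array. For nonlinear dynamics, a recently proposed test of this substitution combines injectivity of the delay map with an ordering of Fisher-information matrices. It gives no guarantee at a fixed noise level. This work shows when the test is decisive. The setting is deterministic dynamics, an $r$-dimensional state, a stably injective delay map, and additive Gaussian noise of small amplitude $\sigma$. Suppose that the observation maps obey dimension-independent analytic bounds and that the Fisher ordering holds with a fixed strict margin. Then, for all $r\le c/\sigma^2$, the history can be transformed into a sample of the noisy spatial array with total-variation error $e^{-c/\sigma^2}$, uniformly over states. Up to this error, the history is as good as the array for every prior and every bounded loss. For analytic maps with finite-range coupling on a lattice, stably injective in the maximum norm, the error is at most $re^{-c/\sigma^2}$, so the dimension may be exponentially large. For general maps with only $p$ bounded derivatives, an additional error of order $\sigma^{p-1}r^{p/2}$ appears. Explicit examples show that both dimension ranges and the exponential error are optimal up to the value of $c$, and that the additional error is unavoidable in high dimension. The main tools are two nonvanishing results for high-dimensional Gaussian integrals with a complex weight.
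\end{abstract}

\section{Introduction}

Fluid, plasma, and structural experiments usually record long time series at a small number of positions. Since the dynamics carry distant structures past the sensors, such records can determine much of the spatial field. Recurrent decoders exploit this fact in strongly nonlinear systems \cite{SHRED}.

Reza and Faraji \cite{RF} made the comparison with a spatial array quantitative. For linear-Gaussian models they require $K_{\cT}(L)\succeq\alpha K_{\cS}$, where $K_{\cT}(L)$ and $K_{\cS}$ are the information operators of a history of length $L$ and of the array. This inequality bounds the posterior covariance in every direction. For nonlinear models they require an injective delay map and the same inequality between Fisher-information matrices \cite[Theorems 8 and 9]{RF}. As they point out, the resulting statement about noise is local. It orders two Cram\'er--Rao lower bounds, and it does not show that any decoder of the history performs as well as the array.

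Several theories bear on this gap. Blackwell and Le Cam compare two experiments by asking whether the data of one can be simulated from the data of the other \cite{Blackwell,LeCam64}. For linear Gaussian experiments this is equivalent to the Fisher ordering \cite{HT}. In general it is not; see \cite{Sketch} for a recent example. Local asymptotic theory restores the equivalence in the small-noise limit by linearizing around a preliminary estimate \cite{LeCam86}. With $r$ state variables and noise amplitude $\sigma$, however, the linearization error can be of order $\sigma^2r$. This is below the noise only if $r\ll1/\sigma$. The same barrier, with sample size $\sigma^{-2}$, appears in high-dimensional likelihood and posterior approximations \cite{Portnoy,Katsevich}.

Two lines of work come closest to the present one. Bias correction passes this barrier for the estimation of a single smooth functional \cite{Nemirovski,KZ}. Lou, Bresler, and Pananjady simulate one model from another by taking the positive part of a signed kernel \cite{LBP1}, and they treat nonlinear functions of a scalar Gaussian mean with an inflated output variance \cite{LBP2}. Neither line compares two entire high-dimensional nonlinear experiments at the noise ratio predicted by Fisher information. The question studied here is therefore the following:

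\emph{At a fixed noise level and in high dimension, when does the Fisher ordering guarantee that a nonlinear temporal history can do everything that the spatial array can do?}

Let $\alpha_L$ be the largest fraction allowed by the Fisher ordering. Let $\delta_L(\alpha)$ be the smallest total-variation error with which the history can simulate the array, after the noise variance of the array is divided by $\alpha$. For stably injective analytic designs, the main result is
\[
\alpha\le(1-\eps)\alpha_L,\quad r\le c\,\eps^3/\sigma^2
\qquad\Longrightarrow\qquad
\delta_L(\alpha)\le\exp(-c\,\eps^3/\sigma^2).
\]
The constant depends only on the bounds for analyticity and injectivity. It has no further dependence on the dimension, the history length, or the number of sensors.

The contributions, all for deterministic dynamics and Gaussian measurement noise, are these: \textbf{(i)} Gaussian integrals with a small analytic complex potential are shown not to vanish, in proportional dimension on a ball and, under a coordinatewise bound, in every dimension on a cube; \textbf{(ii)} the implication above is proved, together with a converse for $\alpha>\alpha_L$ and a version for finite smoothness; \textbf{(iii)} directional posterior-covariance bounds are deduced for nonlinear histories; \textbf{(iv)} for analytic finite-range lattice designs that are stably injective in the maximum norm, the admissible dimension is raised to $e^{c/\sigma^2}$; and \textbf{(v)} three examples show that, for a fixed margin, the dependence on dimension, noise, and smoothness has the right order.

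To our knowledge, no earlier result derives a comparison for all bounded decision problems from the Fisher ordering of general nonlinear Gaussian designs in either of these dimension ranges.

\section{Conceptual and mathematical background}

This section defines the two comparisons and collects the standard facts used later.

\paragraph{State and sensing designs.}
The admissible states form a Borel subset $\M$ of an $r$-dimensional manifold without boundary in a Euclidean space. The simplest case is $\M\subseteq\R^r$. Dynamics $F$ and sensors $h$ give the delay map
\[
\Phi(x)=\Phi_L(x)=\bigl(h(x),h(Fx),\dots,h(F^{L-1}x)\bigr).
\]
The spatial reference is a map $s$ into $\R^N$. Both maps are continuously differentiable on the manifold. After the noise is whitened to a common amplitude $\sigma$, the observations are
\[
Y_{\cT}\sim\N\bigl(\Phi(x),\sigma^2I\bigr),\qquad
Y_{\cS,\alpha}\sim\N\bigl(\sqrt\alpha\,s(x),\sigma^2I\bigr),\qquad \alpha\in(0,1].
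\]
For linear $s$, the second experiment has information operator $\alpha K_{\cS}$.

\paragraph{Fisher substitution factor.}
The criterion of \cite{RF} is $\alpha\le\alpha_L$, where
\[
\alpha_L=\inf\left\{\frac{|D\Phi(x)v|^2}{|Ds(x)v|^2}:\ x\in\M,\ v\text{ tangent at }x,\ Ds(x)v\ne0\right\}.
\]

\paragraph{Deficiency and decision problems.}
Write $\TV$ for total-variation distance, half the $L^1$ distance. Le Cam's deficiency is
\[
\delta_L(\alpha)=\inf_Q\ \sup_{x\in\M}\ \TV\Bigl(Q\,\N(\Phi(x),\sigma^2I),\ \N(\sqrt\alpha\,s(x),\sigma^2I)\Bigr).
\]
Here $Q$ ranges over Markov kernels, that is, randomized transformations of the data that do not use $x$. A decision rule for the array can be applied to the output of $Q$. Hence, for every prior and every loss with values in $[0,1]$, the Bayes risks satisfy
\begin{equation}\label{eq:risk}
\operatorname{risk}(Y_{\cT})\le\operatorname{risk}(Y_{\cS,\alpha})+\delta_L(\alpha).
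\end{equation}
If two priors give observation laws $\mathsf P^{\cT}_0,\mathsf P^{\cT}_1$ and $\mathsf P^{\cS}_0,\mathsf P^{\cS}_1$, the triangle inequality gives
\begin{equation}\label{eq:twoprior}
2\delta_L(\alpha)\ge\TV(\mathsf P^{\cS}_0,\mathsf P^{\cS}_1)-\TV(\mathsf P^{\cT}_0,\mathsf P^{\cT}_1).
\end{equation}

\paragraph{Gaussian operations and inequalities.}
Adding independent noise raises a known covariance $\Sigma\preceq t^2I$ to exactly $t^2I$. An observation $Y\sim\N(\phi,\sigma^2I)$ can also be split into independent observations $Y_k\sim\N(\phi,\sigma^2I/\lambda_k)$, for positive weights with $\sum\lambda_k=1$. To do so, sample from their conditional law given $\sum\lambda_kY_k=Y$, which does not involve $\phi$.

Two Gaussians with covariance $\sigma^2I$ and means $t\sigma$ apart have total-variation distance $\Gamma(t)=\PP(|\N(0,1)|\le t/2)\le t$. For $W\sim\N(0,I_r/n)$, Markov's inequality applied to $e^{n|W|^2/4}$ gives
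\begin{equation}\label{eq:tail}
\PP(|W|\ge t)\le2^{r/2}e^{-nt^2/4}.
\end{equation}
We use two further results \cite{BLM}. By Gaussian concentration, a $1$-Lipschitz function of $W$ exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. By the Sudakov--Fernique inequality, if one centered Gaussian process has smaller increment variances than another, then it has a smaller expected supremum.

\paragraph{Complex notation.}
On $\CC^r$, $|z|$ is the Hermitian norm and $z\cdot w=\sum z_iw_i$ is bilinear. Matrices and multilinear maps carry the operator norm $\|\cdot\|$. For a power series $f=\sum_\mu f_\mu z^\mu$, put
\[
\|f\|_{(t)}=\sum_\mu|f_\mu|\,t^{|\mu|}.
\]
For a matrix of power series, $\|\cdot\|_{(t)}$ is the largest row or column sum of the norms of the entries. Both norms are submultiplicative. If $\max_i\|u_i\|_{(t)}\le t'$, then $\|f\circ u\|_{(t)}\le\|f\|_{(t')}$. Table~\ref{tab} lists the main symbols.

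\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$r$, $N$ & State dimension and number of reference channels\\
$\sigma$ & Noise amplitude after whitening\\
$\alpha$, $\alpha_L$ & Required fraction and Fisher substitution factor\\
$\eps$ & Relative margin between $\alpha$ and $\alpha_L$\\
$\delta_L(\alpha)$ & Error in simulating the array from the history\\
$c_0$, $\kappa$ & The fixed numbers $10^{-3}$ and $10^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Positivity foundations for nonlinear exchange}

This section shows how to turn a Gaussian observation of $\theta$ into a Gaussian observation of a weak nonlinear function $g(\theta)$. Unbiased estimation under Gaussian noise amounts to reversing the heat equation \cite{Kolmogorov}, which for analytic functions means adding imaginary noise. Applied to the target density, this produces a signed kernel, as in \cite{LBP1,LBP2}. The difficulty is to prove that the kernel is essentially positive, since it is an oscillatory integral in many variables.

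The next two propositions do this by showing that integration by parts acts as a contraction. The idea is in the spirit of the Kirkwood--Salsburg and Schwinger--Dyson equations \cite{Ruelle,GM}. Throughout the section, $\gamma_r$ denotes the law $\N(0,I_r/n)$ and its density.

\begin{proposition}[Nonvanishing on a ball]\label{prop:ball}
Let $1\le r\le c_0n$. If $V$ is holomorphic on $\{z\in\CC^r:|z|<3\}$ and $|V|\le c_0$, then
\[
\int_{|w|\le1/2}e^{nV(w)}\,\gamma_r(dw)\ne0.
\]
If also $V(-w)=\overline{V(w)}$ for real $w$, the integral is positive.
\end{proposition}

\begin{proof}
Expand a power series into homogeneous parts, $f=\sum_kf_k$, and put $\|f\|_{\rm b}=\sum_k\sup_{|z|\le1}|f_k(z)|$. This is a Banach algebra norm. Cauchy's estimate gives $\|V_k\|_{\rm b}\le c_03^{-k}$, so $\|V\|_{\rm b}\le2c_0$.

Let $f$ be homogeneous of degree $k\ge1$ with $\|f\|_{\rm b}\le1$, and let $|z|=1$. For a unit vector $\omega$, Cauchy's estimate for $t\mapsto f(z+t\omega)$ on the circle $|t|=1/k$ gives $|\partial_\omega f(z)|\le3k$ and $|\partial^2_\omega f(z)|\le6k^2$. If $\omega$ is real and orthogonal to $\Re z$ and $\Im z$, then $|z+t\omega|^2=1+|t|^2$. The circle $|t|=k^{-1/2}$ then gives $|\partial_\omega^2f(z)|\le4k$. There is a real orthonormal basis in which all but at most two vectors are of this kind. Therefore, on the unit ball,
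\begin{equation}\label{eq:bernstein}
|\nabla f|\le3k,\qquad|\Delta f|\le12k^2+4kr.
\end{equation}

Define $\ell(f)=\int_{|w|\le1/2}fe^{nV}d\gamma_r$, and let $M<\infty$ be the norm of this functional. Then $M$ is the supremum of $|\ell(f)|$ over homogeneous $f$ with $\|f\|_{\rm b}\le1$. Suppose that $\ell(1)=0$, and take such an $f$ of degree $k\ge1$. Put $\eta=e^{2c_0n-n/150}$, and note that $n\ge1000$.

If $k>n/100$, then $|\ell(f)|\le2^{-k}e^{c_0n}\le\eta$.

If $k\le n/100$, apply the divergence theorem to the field $e^{nV}\gamma_r\nabla f/(nk)$. Euler's identity $w\cdot\nabla f=kf$ gives
\[
\ell(f)=\ell\left(\frac{\Delta f}{nk}+\frac{\nabla V\cdot\nabla f}{k}\right)-\frac2n\int_{|w|=1/2}fe^{nV}\gamma_r\,dS.
\]
By \eqref{eq:bernstein}, the argument of $\ell$ on the right has norm at most
\[
\frac{12k+4r}{n}+9c_0\sum_{j\ge1}j3^{-j}\le\frac12.
\]
The density of $|w|$ under $\gamma_r$ decreases on $[1/4,1/2]$. By \eqref{eq:tail}, its value at $1/2$ is at most $4\cdot2^{r/2}e^{-n/64}$. The boundary term therefore has modulus at most $\eta$.

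Thus $M\le M/2+\eta$, so $M\le2\eta$. On the other hand,
\[
\tfrac12\le\gamma_r(|w|\le\tfrac12)=\ell(e^{-nV})\le Me^{2c_0n}\le2e^{4c_0n-n/150}<\tfrac12.
\]
This contradiction shows that $\ell(1)\ne0$.

Under the symmetry condition, replace $V$ by $tV$ with $0\le t\le1$. The integral is real, continuous in $t$, never zero, and positive at $t=0$.
\end{proof}

\begin{proposition}[Nonvanishing on a cube]\label{prop:cube}
Let $n\ge1000$ and let $r$ be arbitrary. Let $V$ be a power series with $\|\partial_iV\|_{(1)}\le c_0$ for every $i$, and put $\ell(f)=\int_{[-1/2,1/2]^r}fe^{nV}d\gamma_r$. Then $\ell(1)\ne0$ and
\[
|\ell(f)|\le|\ell(1)|\,\|f\|_{(1)}.
\]
If also $V(-w)=\overline{V(w)}$ for real $w$, then $\ell(1)>0$.
\end{proposition}

\begin{proof}
The norm of $\ell$ is $M=\sup_\mu|\ell(w^\mu)|<\infty$. It is positive because $\ell(e^{-nV})>0$.

Write a nonconstant monomial as $w_i^kf$, where $k\ge1$ and $f$ does not involve $w_i$. For $|t|\le1/2$, let $V^t$ be $V$ with $w_i$ set equal to $t$. Then $\|V^t-V\|_{(1)}\le2\|\partial_iV\|_{(1)}\le2c_0$. The integral over the slice $w_i=t$ therefore satisfies
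\[
\ell^t(f):=\int_{[-1/2,1/2]^{r-1}}fe^{nV^t}d\gamma_{r-1}
=\frac{\ell\bigl(fe^{n(V^t-V)}\bigr)}{\gamma_1([-\frac12,\frac12])},
\qquad|\ell^t(f)|\le2Me^{2c_0n}.
\]
If $k>n/100$, this gives $|\ell(w_i^kf)|\le2^{1-k}Me^{2c_0n}\le M/2$. Otherwise, integration by parts in $w_i$ gives
\[
\ell(w_i^kf)=\frac{k-1}{n}\,\ell(w_i^{k-2}f)+\ell(w_i^{k-1}f\,\partial_iV)
-\frac1n\Bigl[t^{k-1}\gamma_1(t)\ell^t(f)\Bigr]_{-1/2}^{1/2},
\]
with the first term absent for $k=1$. The modulus is at most $M(0.01+c_0+4e^{2c_0n-n/8})\le M/2$.

The supremum defining $M$ must therefore come from the constant monomial, so $|\ell(1)|=M>0$. Positivity follows as in Proposition~\ref{prop:ball}.
\end{proof}

\begin{theorem}[Simulation of a weak nonlinear mean]\label{thm:weak}
Let $n\ge1000$. Let $g$ be a $\CC^N$-valued map of $r$ variables that is real at real points and has $g(0)=0$.
\begin{enumerate}[label=(\roman*)]
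\item If $g$ is holomorphic with $\|Dg\|\le\kappa$ on $\{|z|<4\}$, and $r\le c_0n$, then some Markov kernel $Q$ satisfies
\[
\TV\bigl(Q\,\N(\theta,I/n),\ \N(g(\theta),I/n)\bigr)\le e^{-n/20}
\qquad\text{for all real }|\theta|\le\tfrac12.
\]
\item If $g$ is a power series with $\|Dg\|_{(4)}\le\kappa$, the same holds for all real $|\theta|_\infty\le\frac12$, with the bound $(r+N)e^{-n/20}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|\cdot|_*$ be the Euclidean norm in case (i) and the maximum norm in case (ii). Continue the target density to complex $z$:
\[
p_z(v)=\gamma_N(v)\exp\bigl(n\,v\cdot g(z)-\tfrac n2\,g(z)\cdot g(z)\bigr),\qquad v\in\R^N.
\]
Direct calculation gives
\begin{equation}\label{eq:pz}
\int p_z(v)\,dv=1,\qquad|p_z(v)|=e^{n|\Im g(z)|^2/2}\,\gamma_N\bigl(v-\Re g(z)\bigr).
\end{equation}
Let $U,W$ be independent with law $\gamma_r$, and let $Y=\theta+U$ be the observation. For $|y|_*\le1$, define
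\[
q_y(v)=\E\bigl[p_{y+\ii W}(v)\,\one\{|W|_*\le\tfrac12\}\bigr],
\qquad
\bar q=\E\bigl[q_Y\,\one\{|Y|_*\le1\}\bigr].
\]
The ratio $q_y(v)/\gamma_N(v)$ is the integral of Proposition~\ref{prop:ball} or~\ref{prop:cube}, with
\[
V(w)=v\cdot g(y+\ii w)-\tfrac12\,g(y+\ii w)\cdot g(y+\ii w).
\]
This function satisfies $V(-w)=\overline{V(w)}$ for real $w$. In particular, $q_y$ is real.

\emph{Case (i): positivity.} We have $|g|\le4\kappa$. Define a seminorm and a set by
\[
|v|_g=\frac1{4\kappa}\sup_{|z|<4}|v\cdot g(z)|\le|v|,\qquad\cG=\{v:|v|_g\le1\}.
\]
For $v\in\cG$ and complex $|w|<3$, we have $|V|\le4\kappa+8\kappa^2\le c_0$. Proposition~\ref{prop:ball} gives $q_y>0$ on $\cG$.

Let $Z\sim\gamma_N$. Each of the four maps $\pm\Re g$, $\pm\Im g$ is $\kappa$-Lipschitz on a ball of radius $4$ in $\R^{2r}$ and vanishes at zero. Sudakov--Fernique comparison with a linear process on that ball gives $\E|Z|_g\le4\sqrt{2r/n}\le1/4$. Since $|\Re g(z)|_g\le4\kappa$, concentration gives $\PP(\Re g(z)+Z\notin\cG)\le e^{-n/8}$.

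Put $\eta=2^re^{8\kappa^2n-n/16}$. By \eqref{eq:pz}, the negative part of $q_y$ has mass at most $e^{8\kappa^2n-n/8}\le\eta$. Also $\int q_y=\PP(|W|\le\frac12)\in[1-\eta,1]$. Let $Q_y$ be the normalized positive part of $q_y$ for $|y|\le1$, and let $Q_y=\gamma_N$ otherwise. Then $\|Q_y-q_y\|_{L^1}\le2\eta$ for $|y|\le1$, and hence $\|\E Q_Y-\bar q\|_{L^1}\le3\eta$.

\emph{Case (i): mean value.} Let $\Omega=\{|U+\ii W|\le\frac12\}$. By \eqref{eq:tail}, $\PP(\Omega^c)\le2^re^{-n/16}$. On $\Omega$, both indicators in the definition of $\bar q$ equal one. The event $\Omega$ and the law of $U+\ii W$ are invariant under multiplication by $e^{\ii t}$. The mean-value property of holomorphic functions therefore gives
\[
\E\bigl[p_{\theta+U+\ii W}\one_\Omega\bigr]=\PP(\Omega)\,p_\theta.
\]
By \eqref{eq:pz}, the contribution of $\Omega^c$ to $\bar q$ has $L^1$ norm at most $\eta$. Hence $\|\bar q-p_\theta\|_{L^1}\le2\eta$. The total error is at most $5\eta\le e^{-n/20}$.

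\emph{Case (ii): positivity.} Now put $\eta=(r+N)e^{-n/9}$ and $\cG=[-1,1]^N$. We may assume that $(r+N)e^{-n/20}\le1$, so $\eta\le e^{-60}$. Since $g(0)=0$, every component has $\|g_j\|_{(4)}\le4\kappa$. For $v\in\cG$ and $|y|_\infty\le1$, it follows that $\|\partial_iV\|_{(1)}\le(1+4\kappa)\kappa\le c_0$. Proposition~\ref{prop:cube} gives $q_y(v)>0$ and
\begin{equation}\label{eq:insert}
\bigl|\E\bigl[f(y+\ii W)\,p_{y+\ii W}(v)\,\one\{|W|_\infty\le\tfrac12\}\bigr]\bigr|\le\|f\|_{(4)}\,q_y(v).
\end{equation}

\emph{Case (ii): normalization.} Put $m(y)=\int_{\cG}q_y$. Since $\partial_{v_j}p_z=n(g_j(z)-v_j)p_z$, inequality \eqref{eq:insert} gives
\[
|\partial_{v_j}\log q_y(v)+nv_j|\le4\kappa n\qquad\text{on }\cG.
\]
Moving $v_j$ from any point of $[-\frac12,\frac12]$ to $\pm1$ thus multiplies $q_y$ by at most $e^{-n/3}$. The integral of $q_y$ over any face of $\cG$ is therefore at most $e^{-n/3}m(y)$.

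Next, $\partial_{z_i}p_z=-\sum_j\partial_ig_j(z)\,\partial_{v_j}p_z$. Integration over $\cG$ leaves only face terms. Applying \eqref{eq:insert} to them gives
\[
|\partial_im(y)|\le2e^{-n/3}m(y)\sum_j\|\partial_ig_j\|_{(4)}\le e^{-n/3}m(y).
\]
Hence $|\log m(y)-\log m(0)|\le\eta$ for $|y|_\infty\le1$.

\emph{Case (ii): mean value.} Let $\Omega_i=\{|U_i+\ii W_i|\le\frac12\}$, so that $\PP(\Omega_i^c)=e^{-n/8}$. Let $\Xi_i=\{|Y_i|\le1,\ |W_i|\le\frac12\}\setminus\Omega_i$. Then
\[
\bar q=\sum_{S\subseteq\{1,\dots,r\}}\E\Bigl[p_{\theta+U+\ii W}\prod_{i\notin S}\one_{\Omega_i}\prod_{i\in S}\one_{\Xi_i}\Bigr].
\]
In each term, the mean-value property replaces $z_i$ by the real number $\theta_i$ for $i\notin S$. The term $S=\emptyset$ becomes $(1-e^{-n/8})^rp_\theta$.

The row and column bounds imply $\|Dg(z)\|\le\kappa$. In the other terms we therefore have $|\Im g(z)|^2\le\kappa^2|\Im z|^2\le\kappa^2|S|/4$. By \eqref{eq:pz}, such a term has $L^1$ norm at most $e^{-n|S|/9}$. Summing gives $\|\bar q-p_\theta\|_{L^1}\le3\eta$. Since $p_\theta$ has mass at most $\eta$ outside $\cG$,
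\[
\|\bar q\,\one_{\cG}-p_\theta\|_{L^1}\le4\eta.
\]

In particular, $\E[m(Y)\one\{|Y|_\infty\le1\}]$ is within $4\eta$ of one. Since $\PP(|Y|_\infty>1)\le\eta$, the bound on $\log m$ gives $|m(y)-1|\le8\eta$ for all $|y|_\infty\le1$. Take $Q_y=q_y\one_{\cG}/m(y)$ for these $y$, and $Q_y=\gamma_N$ otherwise. The total error is at most $13\eta\le(r+N)e^{-n/20}$.
\end{proof}

Used alone, Theorem~\ref{thm:weak} wastes almost all of the information, because $\kappa$ is small. The next section applies it only to the nonlinear remainder of a design.

\section{General nonlinear exchange theorem}

The theorem needs a quantitative form of global injectivity and a bound on the nonlinearity. Both are expressed through one constant $B\ge1$.

\begin{assumption}[Stable injectivity]\label{ass:global}
Each $a\in\M$ has a chart $\chi_a$, defined on the open unit ball of $\R^r$, with $\chi_a(0)=a$. Write $\Phi_a=\Phi\circ\chi_a-\Phi(a)$ and $s_a=s\circ\chi_a-s(a)$. Then:
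\begin{enumerate}[label=(\alph*)]
\item $|D\Phi_a(0)v|\ge|v|/B$ for all $v$;
\item every $x\in\M$ with $|\Phi(x)-\Phi(a)|<1/B$ equals $\chi_a(u)$ for some $|u|\le B|\Phi(x)-\Phi(a)|$;
\item for $0<t\le t'$, a $t$-separated subset of $\Phi(\M)$ has at most $(Bt'/t)^r$ points in any ball of radius $t'$.
\end{enumerate}
\end{assumption}

Call the design \emph{analytic} if all $\Phi_a$ and $s_a$ extend holomorphically to the unit ball of $\CC^r$, with Hermitian norm at most $B$. For an integer $p\ge1$, call it \emph{of class $C^p$} if their derivatives of orders $1,\dots,p$ are continuous and have operator norm at most $B$ on the real unit ball.

Two situations give analytic designs satisfying Assumption~\ref{ass:global}.
\begin{itemize}
\item $\M$ is a compact real-analytic manifold, $\Phi$ and $s$ are real-analytic, and $\Phi$ is injective with positive-definite Fisher information. A finite atlas then provides a finite $B$. This is the setting of \cite[Section 7]{RF}, with analyticity added.
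\item $\M\subseteq\R^r$, both maps are holomorphic with derivative at most $B_0$ on a tube $|\Im z|<b$, and $|\Phi(x)-\Phi(y)|\ge|x-y|/B_0$ on $\R^r$. Take $\chi_a(u)=a+bu$, and use volume comparison for (c). Then $B$ depends only on $B_0$ and $b$.
\end{itemize}
The tube bound is often uniform in the history length. If $\|DF\|\le q<1$ on the tube, then the tube is invariant, and coordinate sensors give $\|D\Phi_L\|\le(1-q^2)^{-1/2}$ for all $L$ and $r$.

\begin{theorem}[Finite-noise nonlinear exchange]\label{thm:main}
Suppose that Assumption~\ref{ass:global} holds. Let $\alpha\in(0,1]$ and $\eps\in(0,1)$. The positive constants $c,C$ below depend only on $B$, and in (ii) also on $p$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Analytic designs.}} If the design is analytic, $\alpha\le(1-\eps)\alpha_L$, and $r\le c\eps^3/\sigma^2$, then
\[
\delta_L(\alpha)\le e^{-c\eps^3/\sigma^2}.
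\]
\item \textbf{\textup{Finite smoothness.}} If the design is of class $C^p$, $\alpha\le(1-\eps)\alpha_L$, and $r\le c\eps^3/\sigma^2$, then
\[
\delta_L(\alpha)\le C\eps^{-p/2}\sqrt\alpha\,\sigma^{p-1}r^{p/2}+e^{-c\eps^3/\sigma^2}.
\]
\item \textbf{\textup{Necessity of the Fisher ordering.}} If the design is analytic or of class $C^2$, $\M$ is the whole manifold, and $\alpha\ge(1+\eps)\alpha_L$, then
\[
\delta_L(\alpha)\ge c\eps-C\sigma.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $\lambda=\eps/4$. Split $Y_{\cT}$ into independent observations $Y_0,Y_1,Y_2$ with weights $\lambda,\lambda,1-2\lambda$. Let $\rho=c_1\eps$, where the small constant $c_1$ is fixed in Step 3.

\emph{Step 1: localization.} Put $\sigma_0=\sigma/\sqrt\lambda$ and $t_0=\sigma_0\sqrt r$. Take a maximal $t_0$-separated subset of $\Phi(\M)$. It is locally finite by (c). Let $\Phi(a)$ be its point nearest to $Y_0$, with ties broken by a fixed enumeration.

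Some net point $\phi_0$ lies within $t_0$ of $\Phi(x)$. If a net point $\phi$ lies at distance $D\ge2t_0$ from $\Phi(x)$, the bisector of $\phi_0$ and $\phi$ is at distance at least $(D-t_0)/2\ge D/4$ from $\Phi(x)$. So $\phi$ is selected with probability at most $e^{-D^2/(32\sigma_0^2)}$. Summing over dyadic shells gives, for $t\ge Ct_0$,
\begin{equation}\label{eq:pilot}
\PP\bigl(|\Phi(x)-\Phi(a)|\ge t\bigr)
\le\sum_{k\ge0}\Bigl(\frac{2^{k+1}Bt}{t_0}\Bigr)^re^{-4^kt^2/(32\sigma_0^2)}
\le e^{-t^2/(64\sigma_0^2)}.
\end{equation}
The dimension condition permits $t=\rho/(4B)$. Outside an event of probability $e^{-c\eps^3/\sigma^2}$, condition (b) then gives $x=\chi_a(u)$ with $|u|\le\rho/4$. Condition on such a value of $a$. It is independent of $Y_1$ and $Y_2$.

\emph{Step 2: the linear part.} Define
\[
J=D\Phi_a(0),\qquad J^+=(J^{\mathsf T}J)^{-1}J^{\mathsf T},\qquad G=\sqrt\alpha\,Ds_a(0)J^+.
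\]
Then $\|J^+\|\le B$. The Fisher ordering gives $|Gw|^2\le(1-\eps)|JJ^+w|^2\le(1-\eps)|w|^2$. Hence $G(Y_2-\Phi(a))$ has mean $G\Phi_a(u)$ and covariance at most
\[
\frac{1-4\lambda}{1-2\lambda}\,\sigma^2I\preceq(1-\lambda)\sigma^2I.
\]
Adding noise produces
\[
Y_{\rm lin}\sim\N\bigl(G\Phi_a(u),(1-\lambda)\sigma^2I\bigr).
\]

\emph{Step 3: the nonlinear remainder.} Define
\[
\Theta=J^+\Phi_a,\qquad E=\sqrt\alpha\,s_a-G\Phi_a.
\]
Both maps vanish at zero, $D\Theta(0)=I$, and $DE(0)=0$. Cauchy's estimates give $\|D\Theta(z)-I\|\le C|z|$ and $\|DE(z)\|\le C\sqrt\alpha\,|z|$ for $|z|\le\frac12$.

If $c_1$ is small and $|\theta|<4\rho$, the map $z\mapsto\theta+z-\Theta(z)$ is a $\frac12$-contraction of the closed complex ball of radius $8\rho$. Its fixed point $\Theta^{-1}(\theta)$ is holomorphic in $\theta$, is real for real $\theta$, and has derivative of norm at most $2$. Thus $\Psi=E\circ\Theta^{-1}$ satisfies $\|D\Psi\|\le C\sqrt\alpha\,\rho$ on $|\theta|<4\rho$. Put
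\begin{equation}\label{eq:scale}
g(z)=\frac{B}{\lambda\rho}\,\Psi(\rho z),\qquad n=\frac{\lambda\rho^2}{B^2\sigma^2}.
\end{equation}
Then $\|Dg\|\le C\rho/\lambda$ on $|z|<4$. Fix $c_1$ so that this is at most $\kappa$. The number $n$ is now a fixed multiple of $\eps^3/\sigma^2$, so $r\le c_0n$ if $c$ is small.

Let $\theta=\Theta(u)$, so that $|\theta|\le\rho/4$ by Step 1. The vector $\rho^{-1}J^+(Y_1-\Phi(a))$ has mean $\theta/\rho$ and covariance at most $I/n$. Raise the covariance to $I/n$, apply Theorem~\ref{thm:weak}(i), and multiply by $\lambda\rho/B$. The result $Y_{\rm non}$ has law within $e^{-n/20}$ of
\[
\N\bigl(\Psi(\theta),\lambda\sigma^2I\bigr),\qquad\text{where }\Psi(\theta)=E(u).
\]

\emph{Step 4: addition.} Output $\sqrt\alpha\,s(a)+Y_{\rm lin}+Y_{\rm non}$. The last two terms are independent given $a$, and
\[
\sqrt\alpha\,s(a)+G\Phi_a(u)+E(u)=\sqrt\alpha\,s(x).
\]
The conditional law of the output is therefore within $e^{-n/20}$ of $\N(\sqrt\alpha\,s(x),\sigma^2I)$. No step uses $x$, and $a$ takes countably many values, so the procedure is a Markov kernel. Adding the failure probability from Step 1 and decreasing $c$ proves (i).

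For (ii), let $\widetilde\Theta$ and $\widetilde E$ be the Taylor polynomials of degree $p$ of $\Theta$ and $E$. Complexification increases the norm of a real $k$-linear map by a factor of at most $2^k$. So these polynomials are bounded by $C$ and $C\sqrt\alpha$ on the complex unit ball. Run the same procedure with $\Psi=\widetilde E\circ\widetilde\Theta^{-1}$. The input mean is still $\theta=\Theta(u)$, and Taylor's theorem gives
\[
|\Psi(\theta)-E(u)|\le|\Psi(\Theta(u))-\Psi(\widetilde\Theta(u))|+|\widetilde E(u)-E(u)|\le C\sqrt\alpha\,|u|^p.
\]
This shift of the output mean adds at most $C\sqrt\alpha\,|u|^p/\sigma$ to the error. By \eqref{eq:pilot}, $\E|\Phi(x)-\Phi(a)|^p\le Ct_0^p$. Averaging over $a$ and using (b) proves (ii).

For (iii), choose $a$ and $v$ with $|D\Phi_a(0)v|=1$ and $\alpha|Ds_a(0)v|^2\ge1+\eps/2$. Then $|v|\le B$. We may assume that $\sigma B\le\frac12$. Apply \eqref{eq:twoprior} to the two states $a$ and $\chi_a(\sigma v)$. Taylor's theorem gives
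\[
2\delta_L(\alpha)\ge\Gamma\bigl(\sqrt{1+\eps/2}\bigr)-\Gamma(1)-C\sigma,
\]
which proves the claim.
\end{proof}

For analytic designs, the Fisher factor is thus a threshold. Below it the error is exponentially small, and above it the error stays of constant order as $\sigma\to0$. The dimension condition says that the total uncertainty $\sigma\sqrt r$ is a small fixed fraction of the scale on which the maps bend. In this range the nonlinear remainder can still be far larger than the noise.

\begin{corollary}[Directional posterior consequences]\label{cor:post}
For a random state $X$, put $P_{\cT}=\E\operatorname{Cov}(X\mid Y_{\cT})$ and $P_{\cS,\alpha}=\E\operatorname{Cov}(X\mid Y_{\cS,\alpha})$.
\begin{enumerate}[label=(\roman*)]
\item For every prior whose support has diameter at most $D$,
\[
P_{\cT}\preceq P_{\cS,\alpha}+D^2\delta_L(\alpha)I.
\]
\item Let $\M=\R^r$, $X\sim\N(\mu,P)$ with $P\succ0$, and $s(x)=Hx$. Put
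\[
K_{\cS}=\sigma^{-2}P^{1/2}H^{\mathsf T}HP^{1/2},\qquad K_{\cT}(L)=P^{1/2}P_{\cT}^{-1}P^{1/2}-I.
\]
If the spectrum of $\alpha K_{\cS}$ lies in $[1/\Lambda,\Lambda]$ and $\delta_L(\alpha)\le(\eps/(44\Lambda))^3$ with $\eps\in(0,1)$, then
\[
K_{\cT}(L)\succeq(1-\eps)\alpha K_{\cS}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply \eqref{eq:risk} to the squared error in estimating $v\cdot X$, for a unit vector $v$. Estimates can be restricted to an interval of length $D$.

For (ii), let $f=v\cdot P^{-1/2}(X-\mu)$, a standard normal variable. Let $f_t$ be $f$ clipped to $[-t,t]$, so that $\|f-f_t\|_{L^2}\le\sqrt3/t$. In either experiment, the minimum mean-square errors for $f$ and $f_t$ differ by at most $2\sqrt3/t$. Apply \eqref{eq:risk} to $f_t$, whose loss is at most $4t^2$, and take $t=44\Lambda/\eps$. The total excess is at most $11/t$, so
\[
P^{-1/2}P_{\cT}P^{-1/2}\preceq(I+\alpha K_{\cS})^{-1}+\frac{\eps}{4\Lambda}I\preceq\bigl(I+(1-\eps)\alpha K_{\cS}\bigr)^{-1}.
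\]
The last step uses $k/(1+k)^2\ge1/(4\Lambda)$ for $k\in[1/\Lambda,\Lambda]$. Inversion finishes the proof.
\end{proof}

Part (ii) is the operator criterion of \cite{RF}, now obtained for the true Bayes error of a nonlinear history.

\section{Application to locally coupled dynamics: exponentially many state variables}

In an explicit discretization of a partial differential equation, a finite history at one sensor depends only on nearby grid points. It is then enough for the noise to be small at each site. The total uncertainty $\sigma\sqrt r$ may be very large.

\subsection{Finite-range designs}

\begin{assumption}[Analytic lattice design]\label{ass:local}
The $r$ coordinates of $\M\subseteq\R^r$ are indexed by sites in a metric space whose balls of radius $t\ge1$ contain at most $Bt^d$ sites. In addition:
\begin{enumerate}[label=(\alph*)]
\item each component of $\Phi$ or $s$ depends on a set of sites of diameter at most $B$, and each site affects at most $B$ components;
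\item for $a\in\M$, each component extends holomorphically to $|z-a|_\infty<1/B$, where it differs from its value at $a$ by at most $B$;
\item for $a,x\in\M$ and all $v$, we have $|D\Phi(a)v|\ge|v|/B$ and $|\Phi(x)-\Phi(a)|_\infty\ge|x-a|_\infty/B$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Exchange on large lattices]\label{thm:local}
Under Assumption~\ref{ass:local}, there is $c=c(B,d)>0$ with the following property. If $\alpha\in(0,1]$, $\eps\in(0,1)$, $\alpha\le(1-\eps)\alpha_L$, and $\sigma^2\le c\eps^3$, then, for every $r$,
\[
\delta_L(\alpha)\le r\,e^{-c\eps^3/\sigma^2}.
\]
\end{theorem}

\begin{proof}
Constant components may be discarded, so each map has at most $Br$ components. Follow the proof of Theorem~\ref{thm:main}(i), with $\Phi_a(u)=\Phi(a+u)-\Phi(a)$ and $s_a(u)=s(a+u)-s(a)$. Steps 2 and 4 are unchanged. Constants now depend on $B$ and $d$.

\emph{Localization.} Enumerate a countable dense subset of $\M$. Let $a$ be its first point with $|\Phi(a)-Y_0|_\infty<c_2\rho$, or its first point if there is none. Except with probability $2Br\exp(-\lambda c_2^2\rho^2/(2\sigma^2))$, every noise component of $Y_0$ is smaller than $c_2\rho$ in modulus. In that case such a point exists, and $u=x-a$ satisfies
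\[
|\Phi_a(u)|_\infty\le2c_2\rho,\qquad|u|_\infty\le2Bc_2\rho.
\]

\emph{Row and column sums of $J^+$.} We use the decay of inverses of banded matrices \cite{DMS}. By (a) and (b), the absolute row and column sums of $J$ and $Ds_a(0)$ are bounded. Thus $B^{-2}I\preceq J^{\mathsf T}J\preceq C_1I$, and
\[
(J^{\mathsf T}J)^{-1}=C_1^{-1}\sum_{k\ge0}\bigl(I-J^{\mathsf T}J/C_1\bigr)^k.
\]
The $k$th power is symmetric, has operator norm at most $(1-c)^k$, and has at most $C(k+1)^d$ nonzero entries in each row. Its absolute row sums are therefore at most $C(k+1)^{d/2}(1-c)^k$. Summing shows that $J^+$ and $G$ have absolute row and column sums at most $C$.

\emph{The remainder.} Each component of $\Phi_a$ and $s_a$ involves a bounded number of variables, and its Taylor coefficients of degree $k$ are at most $B^{k+1}$. Together with the preceding bounds, this gives
\[
\|D\Theta-I\|_{(t)}+\|DE\|_{(t)}\le Ct\qquad\text{for }t\le c.
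\]
Consider vectors $z$ of power series in $\theta$ with real coefficients, no constant term, and $\max_i\|z_i\|_{(4\rho)}\le8\rho$. If $c_1$ is small, $z\mapsto\theta+z-\Theta(z)$ is a $\frac12$-contraction of this set. Its fixed point is the series $\Theta^{-1}$. The same estimate shows that $\Theta$ is injective on $|z|_\infty\le8\rho$.

The Neumann series for $(D\Theta\circ\Theta^{-1})^{-1}$ gives $\|D(\Theta^{-1})\|_{(4\rho)}\le2$. Hence $\Psi=E\circ\Theta^{-1}$ has $\|D\Psi\|_{(4\rho)}\le C\rho$. For small $c_1$, the map $g$ of \eqref{eq:scale} therefore satisfies $\|Dg\|_{(4)}\le\kappa$.

Choose $c_2$ so that $|u|_\infty$ and $|\Theta(u)|_\infty$ are at most $\rho/2$. The condition on $\sigma$ ensures that $n\ge1000$. Step 3 now goes through with Theorem~\ref{thm:weak}(ii), at a cost of $(1+B)re^{-n/20}$. Adding the localization error and decreasing $c$ proves the theorem.
\end{proof}

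For a fixed margin, a noise variance of order $1/\log r$ is thus enough to make the error smaller than any prescribed power of $1/r$.

\subsection{Nonlinear advection}

The exact example of \cite[Corollary 2]{RF} is cyclic advection past a fixed sensor. It has a nonlinear counterpart in which every hypothesis can be checked. On a ring of $r=mL$ sites, let $A$ be the cyclic shift and put
\[
F(x)=A\bigl(x+b(x)/L\bigr).
\]
Here $b_i$ depends only on $x_{i-1},x_i,x_{i+1}$. It may combine, for example, discrete diffusion with a $\tanh$ reaction. Suppose that $b$ is holomorphic on $|\Im z|_\infty<1$, where the absolute row sums of $Db$ are at most $B_0$. Suppose also that at real points its absolute row and column sums are at most $\beta<\log2$.

\begin{corollary}[One sensor for every $L$ sites]
Let $\M=\R^r$. Place a point sensor at every $L$th site and record $L$ steps. Let the reference observe all sites once, with the same noise per channel. For every $\alpha<(2-e^\beta)^2$ there is $c=c(\alpha,\beta,B_0,L)>0$ such that
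\[
\delta_L(\alpha)\le re^{-c/\sigma^2}\qquad\text{for all }m\text{ and all }\sigma^2\le c.
\]
\end{corollary}

\begin{proof}
Put $H_k=A^{-k}F^k$. After the channels are reordered, $\Phi_L=\sum_{k<L}\Pi_kH_k$, where the $\Pi_k$ are coordinate projections with sum $I$. Therefore
\[
\Phi_L-\mathrm{id}=\sum_{j=0}^{L-2}\Bigl(\sum_{k>j}\Pi_k\Bigr)(H_{j+1}-H_j),
\qquad H_{j+1}-H_j=\frac1LA^{-j}\,b\circ F^j.
\]
In both the Euclidean and the maximum norm, the right side has Lipschitz constant at most $\sum_{j<L}\frac\beta L(1+\frac\beta L)^j\le e^\beta-1$. This gives Assumption~\ref{ass:local}(c) and $\alpha_L\ge(2-e^\beta)^2$.

Component $i$ of $\Phi_L$ depends only on sites within distance $L$ of $i$, which gives (a). Finally, $|\Im F(z)|_\infty\le(1+B_0/L)|\Im z|_\infty$. So the first $L$ iterates are holomorphic on $|\Im z|_\infty<e^{-B_0}$, with Lipschitz constant at most $e^{B_0}$ in the maximum norm. This gives (b), and Theorem~\ref{thm:local} applies.
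\end{proof}

\section{Sharpness of the exchange theorems}

Three examples test the limits of the results. In each, $\Phi(x)=x$. Up to a permutation, this is the delay map of cyclic advection, so the history is perfectly conditioned. Each example has $\alpha_L\ge1$ and satisfies the relevant assumptions with an absolute constant $B$.

\subsection{Case 1: A global energy measurement}

\begin{proposition}[The proportional range cannot be enlarged]\label{prop:energy}
Let $\M$ be the closed unit ball of $\R^r$ and $s(x)=|x|^2/2$. This design is analytic and has $\alpha_L=1$. If $\sigma\to0$, $\sigma^2r\to\tau\in(0,\infty)$, and $\alpha>1/(1+\tau/2)$, then $\liminf\delta_L(\alpha)>0$.
\end{proposition}

\begin{proof}
For $k=0,1$, take the uniform prior on the sphere of radius $1-k\sigma$. The distance between the two reference laws tends to $\Gamma(\sqrt\alpha)$.

The two temporal laws are rotation invariant, so $|Y_{\cT}|^2$ is sufficient. The noncentral chi-square family has monotone likelihood ratio \cite{LR}, so their distance is attained by a threshold on this statistic. Writing $Y_{\cT}=x+\sigma Z$,
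\[
\frac{|Y_{\cT}|^2-1-\sigma^2r}{2\sigma}=\frac{|x|^2-1}{2\sigma}+x\cdot Z+\frac\sigma2\bigl(|Z|^2-r\bigr)
\]
converges in law to $\N(-k,1+\tau/2)$. The distribution functions converge uniformly. Hence the temporal distance tends to $\Gamma((1+\tau/2)^{-1/2})<\Gamma(\sqrt\alpha)$, and \eqref{eq:twoprior} applies.
\end{proof}

Whatever the margin, the Fisher criterion therefore fails for this design when $r$ is a sufficiently large multiple of $\sigma^{-2}$.

\subsection{Case 2: Local intensity measurements}

\begin{proposition}[The exponential scales cannot be improved]
Let $\M=[-1,1]^r$ and $s_i(x)=x_i^2/2$. This is an analytic lattice design with $\alpha_L=1$. For each $\alpha\in(0,1]$ there is $C_\alpha$ such that, for $\sigma\le1$,
\[
\delta_L(\alpha)\ge\tfrac14\quad\text{if }r\ge e^{C_\alpha/\sigma^2},
\qquad
\delta_L(\alpha)\ge\tfrac14e^{-C_\alpha/\sigma^2}\quad\text{if }r=1.
\]
\end{proposition}

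\begin{proof}
Put $n=\sigma^{-2}$, $j=\lceil Kn\rceil$, and $k=j/n\in[K,K+1]$, where $K\ge1$ will be large. Let $\pi_0$ and $\pi_1$ be the laws of $\cos\vartheta$ when $\vartheta\in[0,2\pi]$ has density $1/(2\pi)$ and $(1+\cos2j\vartheta)/(2\pi)$, respectively. Their moment differences $d_l$ vanish for $l<2j$, and they satisfy $d_{2j}=4^{-j}$ and $|d_l|\le1$.

Let $\mathsf P_0,\mathsf P_1$ be the corresponding temporal densities at one site, and let $\gamma$ be the density of $\N(0,\sigma^2)$. Jensen's inequality gives $\mathsf P_0\ge e^{-n/2}\gamma$. The likelihood ratios of $x$ and $x'$ have inner product $e^{nxx'}$ in $L^2(\gamma)$. Hence
\[
\chi^2(\mathsf P_1\,\|\,\mathsf P_0)\le e^{n/2}\sum_{l\ge2j}\frac{n^ld_l^2}{l!}\le e^{n/2}\Bigl(\frac e{2k}\Bigr)^{2j}\le\Bigl(\frac2k\Bigr)^{2j}.
\]
Use these priors independently on $r_0=\lceil k^{3j/2}\rceil$ sites, and set any other sites to zero. The temporal chi-square divergence is then at most $\exp(2(4/\sqrt k)^j)-1$.

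For a reference channel $Y$, consider the real statistic $\E[(Y+\ii\sigma W)^j\mid Y]$, where $W$ is an independent standard normal variable. Given the site value $x$, its mean is $(\sqrt\alpha\,x^2/2)^j$. Its means under the two priors thus differ by $(\sqrt\alpha/8)^j$. For independent standard normals, $\E|Z+\ii W|^{2j}=2^jj!$, so its second moment is at most $(8k)^j$. By Chebyshev's inequality, the average over the $r_0$ sites distinguishes the priors with error probabilities at most $4(512/(\alpha\sqrt k))^j$.

For large $K=K(\alpha)$, inequality \eqref{eq:twoprior} gives $\delta_L(\alpha)\ge\frac14$ whenever $r\ge r_0$. Also $r_0\le e^{C_\alpha n}$. A one-site kernel can be applied independently at $r_0$ sites, so the one-site deficiency is at least $1/(4r_0)$.
\end{proof}

In particular, exact simulation can fail at every fraction $\alpha>0$, even for one variable and a quadratic reference.

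\subsection{Case 3: Finite smoothness}

The construction below is the random-sign argument from functional estimation \cite{Nemirovski,KZ}, applied to deficiency.

\begin{proposition}[The smoothness term is necessary]\label{prop:rough}
Let $p\ge1$ be an integer, let $\sigma^2r\le1$, and let $\M$ be the closed unit ball of $\R^r$. There is a scalar reference $s$ on $\R^r$, with derivatives of orders $1,\dots,p$ bounded by one, such that for all $\alpha\in(0,1]$,
\[
\delta_L(\alpha)\ge c_p\min\bigl\{1,\sqrt\alpha\,\sigma^{p-1}r^{p/2}\bigr\}-e^{-r/20}.
\]
\end{proposition}

\begin{proof}
Put $\eta=\sigma\sqrt r/10$. Greedy packing and Hoeffding's inequality give $K\ge e^{r/8}$ points $x_i\in\{\pm\eta/\sqrt r\}^r$, any two of which differ in at least $r/4$ coordinates. Their mutual distances are at least $\eta$.

Let $\mathsf P_i$ be the density of $\N(x_i,\sigma^2I)$. For independent uniform signs $\xi_i$, the Cauchy--Schwarz inequality with respect to $\N(0,\sigma^2I)$ gives
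\[
\E\Bigl\|\frac1K\sum_i\xi_i\mathsf P_i\Bigr\|_{L^1}\le\bigl(K^{-1}e^{\eta^2/\sigma^2}\bigr)^{1/2}\le e^{-r/20}.
\]
Fix signs that satisfy this bound. Let $\varphi$ be smooth, with $\varphi(0)=1$ and $\varphi=0$ on $[1/5,\infty)$. Put
\[
s(x)=c'_p\,\eta^p\sum_i\xi_i\,\varphi\bigl(|x-x_i|^2/\eta^2\bigr).
\]
The summands have disjoint supports, so a small $c'_p$, independent of $r$, gives the derivative bounds.

Draw $i$ uniformly and try to guess $\xi_i$. The history succeeds with probability at most $\frac12+\frac12e^{-r/20}$. The sign of the reference observation succeeds with probability $\frac12+\frac12\Gamma(2c'_p\sqrt\alpha\,\eta^p/\sigma)$. Inequality \eqref{eq:risk} gives the claim.
\end{proof}

Fix a sufficiently large $B$, and consider $C^p$ designs that satisfy Assumption~\ref{ass:global} and have $\alpha_L\ge1$. Let $r\to\infty$ with $\sigma^2r\le c$ and $\alpha\le\frac12$. By Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:rough}, the worst-case deficiency tends to zero exactly when
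\[
\alpha\,\sigma^{2p-2}r^p\longrightarrow0.
\]
The hypothesis in \cite{RF} is continuous differentiability, the case $p=1$. With bounds on first derivatives alone, the fraction that can be guaranteed is therefore only of order $1/r$.

\section{Conclusion}

For stably injective analytic designs with small Gaussian noise, the Fisher substitution factor has an operational meaning. At any fixed smaller fraction, the temporal history can reproduce the distribution of the entire spatial array with exponentially small error. A history length that satisfies the Fisher test with a margin then serves every prior and every bounded loss. This holds up to dimension $c/\sigma^2$ in general, and up to dimension $e^{c/\sigma^2}$ for finite-range lattice designs. The examples show that the test can fail beyond these ranges, and that finite smoothness reduces the range in a precise way.

Several limits remain. The constants are small and have not been optimized, and no efficient algorithm for the simulating kernel is claimed. For chaotic dynamics, the constant $B$ can grow rapidly with the history length. Process noise and non-Gaussian measurement noise are not covered. The best dependence on the margin is also open: Theorem~\ref{thm:main} shows that a margin of order $(\sigma^2r)^{1/3}$ suffices, while Proposition~\ref{prop:energy} shows only that one of order $\sigma^2r$ is necessary.

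\end{document}
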